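\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\vd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Osc}{Osc}

\begin{document}

\title{\bf Improvement of Weak Poincar\'e Inequalities by Convolution: Compact Supports and Pinched Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\beta_\mu(t)$ be the least remainder in the weak Poincar\'e inequality for $\mu$ with energy coefficient $t$. If a compactly supported probability measure $\mu$ on $\R^d$ satisfies a weak Poincar\'e inequality and $n\ge d$, then $\beta_{\mu^{*n}}(C_nt)\le C_n\beta_\mu(t)^{n-d+1}$ for large $t$. The exponent is optimal in general, and it can be replaced by $n$ when $\mu$ is not singular. For densities lying between multiples of $\e^{-\kappa|x|^p}$ and $\e^{-|x|^p}$, where $p>0$ and $\kappa>1$, we determine the worst-case rate of an $n$-fold convolution up to logarithmic factors.

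\medskip
\noindent{\it Key words and phrases.} Weak Poincar\'e inequality, convolution, Hoeffding decomposition.
\end{abstract}

\section{Introduction}

Weak Poincar\'e inequalities were introduced by R\"ockner and Wang \cite{RW} to measure how fast a reversible diffusion without a spectral gap approaches equilibrium. The gap may be missing because the invariant measure has heavy tails, or because it has a sequence of narrower and narrower bottlenecks. This article is about what convolution does to the bottlenecks.

For a probability measure $\mu$ on $\R^d$, write $\cE_\mu(f)=\mu(|\nabla f|^2)$. For $t>0$ let $\beta_\mu(t)\in[0,1/4]$ be the least nonnegative number such that
\begin{equation}\label{wpi}
\Var_\mu(f)\le t\,\cE_\mu(f)+\beta_\mu(t)\Osc(f)^2,\qquad f\in C_b^1(\R^d),
\end{equation}
where $\Osc(f)=\sup f-\inf f$. This is the inverse of the usual rate function; see \cite{ALPW} for such a parametrization. The measure satisfies a \emph{weak Poincar\'e inequality} if $\beta_\mu(t)\to0$ as $t\to\infty$, and a Poincar\'e inequality if $\beta_\mu(t)=0$ for large $t$. When $\cE_\mu$ is closable, with semigroup $P_t$, the bound $\beta_\mu(t)=O(t^{-\theta})$ is equivalent to $\Var_\mu(P_tf)\le Ct^{-\theta}\Osc(f)^2$ (see \cite[Section 2]{RW}).

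Convolution has mostly been studied as a perturbation which should preserve an inequality. Zimmermann \cite{Z}, Wang and Wang \cite{WW}, and Bardet, Gozlan, Malrieu and Zitt \cite{BGMZ} obtained Poincar\'e and log-Sobolev inequalities for $\mu*\nu$ when $\mu$ is Gaussian or has a regular potential, under conditions on $\nu$. Cheng and Zhang \cite{CZ} obtained weak Poincar\'e inequalities for $\mu*\nu$ from Lyapunov conditions and from radial envelopes of the density. For factors without regularity, the available estimate is
\begin{equation}\label{sub}
\beta_{\mu_1*\cdots*\mu_n}(nt)\le\beta_{\mu_1}(t)+\cdots+\beta_{\mu_n}(t).
\end{equation}
It follows from the tensorization argument of Barthe, Cattiaux and Roberto \cite[Theorem 5]{BCR}; see also the recent work \cite[Proposition 2.1]{CCG}. For Poincar\'e constants, Courtade \cite{C} refined subadditivity to a Shearer-type inequality.

We ask whether a convolution can have a rate of \emph{better order than each of its factors}, and by how much. For compactly supported, non-singular factors satisfying weak Poincar\'e inequalities, we show that the sum in \eqref{sub} can be replaced by the product, for large $t$ and up to constants depending only on $n$. Thus polynomial orders of convergence add up. If the factors are allowed to be singular, but none lies in a hyperplane and $n\ge d$, the sum is replaced by the elementary symmetric polynomial of degree $n-d+1$. Both degrees are optimal. We have not found an estimate of this kind in the literature.

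For unbounded supports some restriction is needed, since convolution powers of the Cauchy law are only dilations of it. We give a sufficient tail condition. We then consider densities controlled by two radial envelopes, as in \cite[Theorem 3.3]{CZ}, where the ratio of the envelopes enters the rate as a loss. For the envelopes $\e^{-\kappa|x|^p}$ and $\e^{-|x|^p}$ we compute how much of this loss survives in an $n$-fold convolution. Up to logarithms, the worst rate is $t^{-n/(\kappa-1)}$ when $p\ge2$, whereas for $p\le1$ it stops improving after two factors.

The product rule is proved through the Hoeffding decomposition \cite{H} of $f(X_1+\cdots+X_n)$. On the components of high order, the remainders multiply. The components of low order are controlled by compact operators and leave no remainder.

The paper is organized as follows. Section 2 contains the product rule, Section 3 treats densities between two envelopes, and Section 4 gives examples, including the one showing optimality for compact supports.

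\section{A product rule for weak Poincar\'e inequalities}

\subsection{Main results}

Let $\mu_1,\dots,\mu_n$ be probability measures on $\R^d$ and let $\lambda=\mu_1*\cdots*\mu_n$. For $S\subset\{1,\dots,n\}$, let $\mu_S$ be the convolution of the $\mu_i$, $i\in S$, and let $q_S$ be the density of its absolutely continuous part. A measure is \emph{non-singular} if its absolutely continuous part is not zero. We write $\sigma_m$ for the elementary symmetric polynomial of degree $m$ in $n$ variables. Fix $1\le k\le n$.

\begin{description}
\item[Hypothesis $(\mathbf H_k)$.] For every $S$ with $|S|=k$:
\begin{itemize}
\item[(i)] $\mu_S$ is non-singular;
\item[(ii)] for all $j\notin S$ and $R,\varepsilon>0$, one has $\mu_j(B(y,R))\le\varepsilon\,q_{S\cup\{j\}}(y)$ for almost every $y$ outside some compact set.
\end{itemize}
\end{description}
Condition (ii) says that $k+1$ summands reach a distant point more easily than one does. It is automatic for compact supports.

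\begin{theorem}\label{main}
Assume that each $\mu_i$ satisfies a weak Poincar\'e inequality and that $(\mathbf H_k)$ holds. Then there is $t_0$, depending on the measures, such that
\begin{equation}\label{prod}
\beta_\lambda(43^nt)\le43^n\,\sigma_{n-k+1}\big(\beta_{\mu_1}(t),\dots,\beta_{\mu_n}(t)\big),\qquad t\ge t_0.
\end{equation}
In particular, if moreover $k$ of the factors satisfy a Poincar\'e inequality, then so does $\lambda$.
\end{theorem}

The right-hand side of \eqref{prod} is a sum for $k=n$ and a product for $k=1$. For $k=d$, condition (i) comes from the weak Poincar\'e inequalities themselves, as soon as the factors are genuinely $d$-dimensional.

\begin{theorem}\label{ac}
Let $\mu_1,\dots,\mu_d$ be probability measures on $\R^d$ which satisfy weak Poincar\'e inequalities. If none is concentrated on an affine hyperplane, then $\mu_1*\cdots*\mu_d$ is non-singular.
\end{theorem}

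\begin{corollary}\label{compact}
Let $\mu,\mu_1,\dots,\mu_n$ be compactly supported probability measures on $\R^d$ which satisfy weak Poincar\'e inequalities.
\begin{itemize}
\item[{\rm(a)}] If every $\mu_i$ is non-singular, then $\beta_\lambda(43^nt)\le43^n\prod_{i=1}^n\beta_{\mu_i}(t)$ for large $t$.
\item[{\rm(b)}] If $n\ge d$ and no $\mu_i$ is concentrated on an affine hyperplane, then \eqref{prod} holds with $k=d$.
\item[{\rm(c)}] If $n\ge d$, then $\beta_{\mu^{*n}}(43^nt)\le43^n\beta_\mu(t)^{n-d+1}$ for large $t$.
\end{itemize}
\end{corollary}

\begin{remark}
Example \ref{sharp} shows that the degrees $n$ and $n-d+1$ cannot be increased. The threshold $t_0$ comes from a compactness argument, and we have no explicit bound for it.
\end{remark}

\subsection{Proofs}

In $L^2(\mu_1\otimes\cdots\otimes\mu_n)$, with norm $\|\cdot\|$, let $E_i$ denote integration in the $i$-th variable and let $D_i=I-E_i$. Put $E_S=\prod_{i\in S}E_i$ and $D_S=\prod_{i\in S}D_i$. These are commuting orthogonal projections.

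We first extend \eqref{wpi} to vector-valued functions, using Schoenberg's Gaussian embedding of Euclidean space into a Hilbert sphere \cite{S}.

\begin{lemma}\label{vector}
Let $G=(G_1,\dots,G_N)$ with $G_l\in C_b^1(\R^d)$. Suppose that $|G(x)|^2\le a+b(x)$ for a constant $a\ge0$ and a measurable function $b\ge0$. Then, for every probability measure $\mu$ and $t>0$,
\[
\sum_l\Var_\mu(G_l)\le\frac43t\sum_l\cE_\mu(G_l)+43a\beta_\mu(t)+2\mu(b).
\]
\end{lemma}

\begin{proof}
We may assume $a>0$. Let $\xi$ be a standard Gaussian vector in $\R^N$ and set
\[
u=2\sqrt a\cos\frac{\langle\xi,G\rangle}{2\sqrt a},\qquad v=2\sqrt a\sin\frac{\langle\xi,G\rangle}{2\sqrt a}.
\]
Both functions have squared oscillation at most $16a$, and $\E(|\nabla u|^2+|\nabla v|^2)=\sum_l|\nabla G_l|^2$. With $r=r(x,y)=|G(x)-G(y)|^2$, we have
\[
\E\big[(u(x)-u(y))^2+(v(x)-v(y))^2\big]=8a(1-\e^{-r/(8a)})=:\psi(r).
\]
Applying \eqref{wpi} to $u$ and $v$ and taking expectations gives
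\[
\frac12\iint\psi(r)\,\vd\mu\,\vd\mu\le t\sum_l\cE_\mu(G_l)+32a\beta_\mu(t).
\]
Since $\psi(r)\ge\frac34\min(r,4a)$ and $r\le4a+2b(x)+2b(y)$, we have $r\le\frac43\psi(r)+2b(x)+2b(y)$. It remains to use $\sum_l\Var_\mu(G_l)=\frac12\iint r\,\vd\mu\,\vd\mu$.
\end{proof}

The term $b$ allows us to iterate this estimate.

\begin{lemma}\label{top}
For $T\subset\{1,\dots,n\}$, $t>0$ and $F\in C_b^1((\R^d)^n)$,
\[
\|D_TF\|^2\le2^{|T|}t\sum_{i\in T}\|\nabla_iF\|^2+43^{|T|}\sup|F|^2\prod_{i\in T}\beta_{\mu_i}(t).
\]
\end{lemma}

\begin{proof}
By freezing the other variables and then integrating over them, we may take $T=\{1,\dots,n\}$. We use induction on $n$, the case $n=0$ being trivial. Let $(\varphi_l)$ be an orthonormal basis of $L^2(\mu_2\otimes\cdots\otimes\mu_n)$, and put
\[
G_l(x)=\big\langle D_2\cdots D_nF(x,\cdot),\varphi_l\big\rangle.
\]
Then $G_l\in C_b^1(\R^d)$. By the induction hypothesis, $\sum_lG_l(x)^2\le a+b(x)$, where
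\[
a=43^{n-1}\sup|F|^2\prod_{i\ge2}\beta_{\mu_i}(t),\qquad b(x)=2^{n-1}t\sum_{i\ge2}\|\nabla_iF(x,\cdot)\|^2.
\]
Parseval's identity gives
\[
\sum_l\Var_{\mu_1}(G_l)=\|D_TF\|^2,\qquad\sum_l\cE_{\mu_1}(G_l)=\|D_2\cdots D_n\nabla_1F\|^2\le\|\nabla_1F\|^2.
\]
Apply Lemma \ref{vector} to the first $N$ functions $G_l$ and let $N$ increase.
\end{proof}

The next lemma is a variant of the weak spectral gap property of Kusuoka and Aida, discussed in \cite[Section 1]{RW}.

\begin{lemma}\label{comp}
Let $\mu$ satisfy a weak Poincar\'e inequality, and let $K$ be a compact linear operator from $L^2(\mu)$ to a Hilbert space, with $K1=0$. For every $\varepsilon>0$ there is $C$ such that
\[
\|Kf\|^2\le\varepsilon\Var_\mu(f)+C\cE_\mu(f),\qquad f\in C_b^1(\R^d).
\]
\end{lemma}

\begin{proof}
Otherwise there are $f_j$ with $\mu(f_j)=0$, $\mu(f_j^2)=1$ and $\|Kf_j\|^2>\varepsilon+j\cE_\mu(f_j)$. Then $\cE_\mu(f_j)\to0$, so $\Var_\mu(\arctan f_j)\to0$ by \eqref{wpi}. As $(f_j)$ is bounded in $L^2(\mu)$, a subsequence converges to a finite constant in probability, hence also weakly in $L^2(\mu)$. Along it $Kf_j\to0$, a contradiction.
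\end{proof}

\begin{lemma}\label{low}
Let $\eta$ and $\nu$ satisfy weak Poincar\'e inequalities, with $\eta$ non-singular. Let $q$ be the density of the absolutely continuous part of $\eta*\nu$. Assume that for all $R,\varepsilon>0$ one has $\nu(B(y,R))\le\varepsilon q(y)$ almost everywhere outside some compact set. Put $Af(x)=\int f(x+y)\,\eta(\vd y)$. Then for every $\varepsilon>0$ there is $C$ such that
\[
\Var_\nu(Af)\le\varepsilon\Var_{\eta*\nu}(f)+C\cE_{\eta*\nu}(f),\qquad f\in C_b^1(\R^d).
\]
\end{lemma}

\begin{proof}
Choose a bounded probability density $\omega$, supported in a ball $B(0,R)$, such that $\omega(y)\,\vd y\le M\eta(\vd y)$ for some $M$. Set
\[
Kf(x)=\int f(y)\omega(y-x)\,\vd y,\qquad w(y)=\int\omega(y-x)\,\nu(\vd x).
\]
Then $w\le Mq$ almost everywhere, and $w(y)\le\sup\omega\cdot\nu(B(y,R))$.

We claim that $K:L^2(q\,\vd y)\to L^2(\nu)$ is compact. Let $K_rf=K(f1_{B(0,r)})$. By Jensen's inequality and the assumption,
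\[
\nu(|Kf-K_rf|^2)\le\int_{|y|\ge r}f^2w\,\vd y\le o(1)\int f^2q\,\vd y\qquad(r\to\infty),
\]
uniformly in $f$. Since $w=0$ almost everywhere on $\{q=0\}$, the operator $K_r$ has kernel $\omega(y-x)/q(y)$ on $\{|y|<r,\ q>0\}$. Its squared Hilbert--Schmidt norm is
\[
\int_{\{|y|<r,\ q>0\}}\int\frac{\omega(y-x)^2}{q(y)}\,\nu(\vd x)\,\vd y\le M\sup\omega\cdot|B(0,r)|<\infty.
\]
This proves the claim. As $q\,\vd y\le\eta*\nu$, the operator $K$ is also compact on $L^2(\eta*\nu)$.

By \eqref{sub}, $\eta*\nu$ satisfies a weak Poincar\'e inequality. Lemma \ref{comp} for $f\mapsto Kf-\nu(Kf)$ therefore gives
\[
\Var_\nu(Kf)\le\frac\varepsilon4\Var_{\eta*\nu}(f)+C\cE_{\eta*\nu}(f).
\]
Next apply Lemma \ref{comp} on $L^2(\eta)$ to the bounded functional $g\mapsto\eta(g)-\int g\omega\,\vd y$. Take $g=f(x+\cdot)$ and integrate against $\nu(\vd x)$. Since the mean conditional variance is at most the variance,
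\[
\nu(|Af-Kf|^2)\le\frac\varepsilon4\Var_{\eta*\nu}(f)+C\cE_{\eta*\nu}(f).
\]
Finally, $\Var_\nu(Af)\le2\Var_\nu(Kf)+2\nu(|Af-Kf|^2)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Let $\Osc(f)\le1$. After adding a constant, $|f|\le1/2$. Put $F=f(x_1+\cdots+x_n)$ and consider its orthogonal components $F_U=D_UE_{U^c}F$. Then $\Var_\lambda(f)=\sum_{U\ne\emptyset}\|F_U\|^2$ and
\[
\|D_jE_SF\|^2=\sum_{U\ni j,\ U\cap S=\emptyset}\|F_U\|^2,\qquad\|D_TF\|^2=\sum_{U\supset T}\|F_U\|^2.
\]
Every $U$ either misses a set of size $k$ or contains a set of size $n-k+1$. Hence
\begin{equation}\label{split}
\Var_\lambda(f)\le\sum_{|S|=k}\sum_{j\notin S}\|D_jE_SF\|^2+\sum_{|T|=n-k+1}\|D_TF\|^2.
\end{equation}
In the first sum the same factors $S$ smooth each remaining factor in turn, much as a single Gaussian factor does in \cite[Example 2]{C}.

Fix $S$ and $j$, and freeze the variables outside $S\cup\{j\}$, with sum $z$. Apply Lemma \ref{low} to $\eta=\mu_S$, $\nu=\mu_j$ and $f(z+\cdot)$, and integrate over the frozen variables. This gives
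\[
\|D_jE_SF\|^2\le\varepsilon\Var_\lambda(f)+C_\varepsilon\cE_\lambda(f).
\]
For small $\varepsilon$, the first sum in \eqref{split} is thus at most $\frac12\Var_\lambda(f)+t_0\cE_\lambda(f)$, with $t_0>0$ independent of $f$. For the second sum use Lemma \ref{top} and $\|\nabla_iF\|^2=\cE_\lambda(f)$. We obtain
\[
\Var_\lambda(f)\le2(t_0+n4^nt)\cE_\lambda(f)+43^n\sigma_{n-k+1}\big(\beta_{\mu_1}(t),\dots,\beta_{\mu_n}(t)\big).
\]
Since $2+2n4^n\le43^n$, this proves \eqref{prod}. If $k$ of the numbers $\beta_{\mu_i}(t)$ vanish, so does $\sigma_{n-k+1}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ac}]
We use integration by parts, in the manner of Malliavin's criterion for absolute continuity \cite{M}. The weak Poincar\'e inequality supplies the vector fields.

Let $\mu$ be one of the measures. Let $\mathcal V$ be the space of $v\in L^2(\mu;\R^d)$ for which there is $\phi\in L^2(\mu)$ with
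\begin{equation}\label{ibp}
\mu(\langle v,\nabla g\rangle)=\mu(\phi g),\qquad g\in C_b^1(\R^d).
\end{equation}
We claim that $\{\mu(v):v\in\mathcal V\}=\R^d$. The pairs $(-\phi,v)$ form the orthogonal complement of $\{(g,\nabla g):g\in C_b^1\}$ in $L^2(\mu)\oplus L^2(\mu;\R^d)$. So if $a\in\R^d$ is orthogonal to every $\mu(v)$, there are $g_l\in C_b^1$ with $g_l\to0$ and $\nabla g_l\to a$ in $L^2(\mu)$. The functions $\arctan(\langle a,x\rangle-g_l(x))$ are uniformly bounded and their energies tend to zero. By \eqref{wpi}, their $L^2$-limit $\arctan\langle a,x\rangle$ is $\mu$-almost surely constant. This forces $a=0$ and proves the claim.

Choose $(v_j,\phi_j)$ satisfying \eqref{ibp} for $\mu_j$, with $\mu_j(v_j)$ equal to the $j$-th coordinate vector $e_j$. Let $X_j\sim\mu_j$ be independent, let $Y=X_1+\cdots+X_d$, and let $J$ be the matrix with columns $v_j(X_j)$. Define a finite signed measure $\zeta$ by
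\[
\zeta(g)=\E[g(Y)\det J].
\]
It is absolutely continuous with respect to the law of $Y$. By independence and multilinearity, $\zeta(1)=1$.

The cofactor $c_{ij}$ of $J$ is integrable and independent of $X_j$, and $(\det J)e_i=\sum_jc_{ij}v_j(X_j)$. Using \eqref{ibp} in the variable $X_j$, we get
\[
\zeta(\partial_ig)=\sum_j\E\big[c_{ij}\langle v_j(X_j),\nabla g(Y)\rangle\big]=\sum_j\E\big[c_{ij}\phi_j(X_j)g(Y)\big].
\]
Thus $|\zeta(\partial_ig)|\le C\sup|g|$, and a translation by $h$ changes $\zeta$ by at most $C'|h|$ in total variation. The mollifications of $\zeta$ then converge to $\zeta$ in total variation, so $\zeta$ has a Lebesgue density. As $\zeta\ne0$, the law of $Y$ is non-singular.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{compact}]
Part (a) is Theorem \ref{main} with $k=1$, and (b) follows from Theorems \ref{main} and \ref{ac}. For (c), translate $\mu$ so that the affine hull of its support is a linear subspace, of dimension $d'\le d$. The case $d'=0$ is trivial. The functions $\beta_\mu$ and $\beta_{\mu^{*n}}$ are the same whether computed in this subspace or in $\R^d$, as one sees by restricting test functions and by composing them with the orthogonal projection. Now apply (b) in dimension $d'$ and use $\beta_\mu\le1$.
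\end{proof}

\section{Convolutions of densities between two envelopes}

\subsection{Main results}

For $p>0$ and $\kappa>1$, let $\cP(p,\kappa)$ be the class of probability measures on $\R^d$ with a density $\rho$ such that, for some constant $C$,
\[
C^{-1}\e^{-\kappa|x|^p}\le\rho(x)\le C\e^{-|x|^p},\qquad x\in\R^d.
\]
Put $\tau_0=0$ and $\tau_k=k^{\max(p-1,0)}$ for $k\ge1$. For $k\ge0$, let $h_k$ be the least $h\ge0$ such that
\begin{equation}\label{hk}
(\tau_kh)^{1/p}+\big(\tau_{k+1}(1+h)\big)^{1/p}\ge\kappa^{1/p}.
\end{equation}
Thus $h_0=\kappa-1$, and $h_k>0$ exactly when $\kappa>\tau_{k+1}$. Define
\[
\gamma_n=\max_{0\le k<n}\frac{h_k}{n-k}.
\]

\begin{theorem}\label{exponent}
Let $p>0$, $\kappa>1$ and $d\ge1$.
\begin{itemize}
\item[{\rm(a)}] For any $\mu_1,\dots,\mu_n\in\cP(p,\kappa)$ there is $C$ such that, for large $t$,
\[
\beta_{\mu_1*\cdots*\mu_n}(t)\le t^{-1/\gamma_n}(\log t)^C.
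\]
\item[{\rm(b)}] There is $\mu\in\cP(p,\kappa)$, with continuous density, such that for every $n\ge1$ there are $C$ and a sequence $t_j\to\infty$ with
\[
\beta_{\mu^{*n}}(t_j)\ge t_j^{-1/\gamma_n}(\log t_j)^{-C}.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{values}
If $h_k>0$, then equality holds in \eqref{hk}, so $h_k\le\kappa/\tau_{k+1}-1$. This gives three regimes.
\begin{itemize}
\item[(i)] If $p\ge2$, then $h_k\le(\kappa-1)/(k+1)$. As $(k+1)(n-k)\ge n$, we get $\gamma_n=(\kappa-1)/n$ for every $n$.
\item[(ii)] If $1<p<2$, only finitely many $h_k$ are positive, and $h_k<h_0$ for $k\ge1$. So $\gamma_n=(\kappa-1)/n$ for all large $n$.
\item[(iii)] If $p\le1$, then $h_k=h_1$ for $k\ge1$, where $h_1^{1/p}+(1+h_1)^{1/p}=\kappa^{1/p}$. This implies $h_1\ge(\kappa-1)/2$. So $\gamma_n=h_1$ for all $n\ge2$, and the maximum is attained at $k=n-1$.
\end{itemize}
To leading exponential order, the envelopes inherited by the convolution are $\e^{-\kappa|x|^p/\tau_n}$ and $\e^{-|x|^p/\tau_n}$, whose exponents still have ratio $\kappa$. The improvement is therefore invisible to an estimate which uses only these envelopes.
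\end{remark}

Theorem \ref{exponent} concerns the worst factors in the class. The next result says when the product rule holds with the actual rates of the factors. We do not treat the borderline case $\kappa=(k+1)^{p-1}$.

\begin{theorem}\label{threshold}
Let $p>1$, $\kappa>1$ and $1\le k<n$.
\begin{itemize}
\item[{\rm(a)}] If $\kappa<(k+1)^{p-1}$, then \eqref{prod} holds for all $\mu_1,\dots,\mu_n\in\cP(p,\kappa)$.
\item[{\rm(b)}] If $\kappa>(k+1)^{p-1}$, there are $\mu_1,\dots,\mu_n\in\cP(p,\kappa)$ such that $k$ of them satisfy a Poincar\'e inequality and $\mu_1*\cdots*\mu_n$ does not. Hence \eqref{prod} fails, whatever constant replaces $43^n$.
\end{itemize}
\end{theorem}

\subsection{Proofs}

Throughout, $L$ is a large parameter and $\delta=1/L$. We write $A\preceq B$ if $A\le CL^CB$, where $C$ depends only on $n,d,p,\kappa$ and the measures. We often use the elementary fact that
\begin{equation}\label{shift}
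|x+z|^p=|x|^p+O(1)\quad\text{when }|x|=O(L^{1/p})\text{ and }|z|=O(\delta).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{exponent}(a)]
We remove the summands one at a time, starting with the smallest. Those already removed help to move the next one.

Let $R_k=(L/(n-k))^{1/p}$ for $0\le k<n$, so that $h_kR_k^p\le\gamma_nL$. Let $X_i\sim\mu_i$ be independent. Since $\mu_i(|x|>R_k)\preceq\e^{-R_k^p}$, the probability that, for some $k$, at least $n-k$ of the $|X_i|$ exceed $R_k$ is $\preceq\e^{-L}$. Outside this event, some permutation of $(X_1,\dots,X_n)$ lies in
\[
\Omega=\{(x_1,\dots,x_n):|x_{k+1}|\le R_k\text{ for }0\le k<n\}.
\]
Write $\bar g(x)$ for the Lebesgue average of $g$ over $B(x,\delta)$. We shall prove, for any ordering of the factors, that
\begin{equation}\label{good}
\int_\Omega\big(f(x_1+\cdots+x_n)-\bar f(0)\big)^2\prod_i\mu_i(\vd x_i)\preceq\e^{\gamma_nL}\cE_\lambda(f).
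\end{equation}
Summing over the orderings then gives $\beta_\lambda(CL^C\e^{\gamma_nL})\le CL^C\e^{-L}$ for all large $L$, which is the assertion.

Let $\rho_i$ be the density of $\mu_i$, and let $q_j=\rho_1*\cdots*\rho_j$. With $z_k=x_{k+2}+\cdots+x_n$ and $z_{n-1}=0$,
\[
f(x_1+\cdots+x_n)-\bar f(0)=\big[f(x_1+z_0)-\bar f(z_0)\big]+\sum_{k=1}^{n-1}\big[\bar f(x_{k+1}+z_k)-\bar f(z_k)\big].
\]
So \eqref{good} follows from the next two estimates, applied to $g=f(\cdot+z_k)$ and integrated over $x_{k+2},\dots,x_n$:
\begin{align}
\int_{|x|\le R_0}(g(x)-\bar g(0))^2\rho_1(x)\,\vd x&\preceq\e^{h_0R_0^p}\int|\nabla g|^2q_1\,\vd y,\label{step0}\\
\int_{|x|\le R_k}(\bar g(x)-\bar g(0))^2\rho_{k+1}(x)\,\vd x&\preceq\e^{h_kR_k^p}\int|\nabla g|^2q_{k+1}\,\vd y,\quad1\le k<n.\label{stepk}
\end{align}

For \eqref{step0}, the Poincar\'e inequality on Euclidean balls gives
\[
\int_{B(0,r)}(g-\bar g(0))^2\,\vd x\le C(r/\delta)^dr^2\int_{B(0,r)}|\nabla g|^2\,\vd x,\qquad\delta\le r\le R_0.
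\]
The weight $w(x)=\e^{-\max(|x|,\delta)^p}1_{\{|x|\le R_0\}}$ is a positive mixture of the indicators of these balls. Integrating in $r$, as in \cite{DK}, we get $\int(g-\bar g(0))^2w\preceq\int|\nabla g|^2w$. On $B(0,R_0)$ we have $\rho_1\le Cw$ and $w\le C\e^{(\kappa-1)R_0^p}\rho_1$. This proves \eqref{step0}.

For \eqref{stepk}, first note that
\begin{equation}\label{qlow}
q_j(y)\succeq\e^{-\kappa|y|^p/\tau_j},\qquad|y|\le2L^{1/p},\quad1\le j\le n.
\end{equation}
Indeed, restrict $j-1$ of the variables in the convolution to $B(y/j,\delta)$ if $p\ge1$, or to $B(0,\delta)$ if $p<1$, and use \eqref{shift}. Let $N_x$ be the $\delta$-neighbourhood of the segment $[0,x]$. Integrating $\nabla\bar g$ along this segment gives
\begin{equation}\label{tube}
(\bar g(x)-\bar g(0))^2\preceq\int_{N_x}|\nabla g|^2\,\vd y,\qquad|x|\le R_k.
\end{equation}
If $y\in N_x$, choose $\theta\in[0,1]$ with $|y-\theta x|\le\delta$. By \eqref{hk},
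\[
\kappa(1-\theta)^p\le\tau_kh_k\qquad\text{or}\qquad\kappa\theta^p\le\tau_{k+1}(1+h_k).
\]
In the first case, \eqref{shift} and \eqref{qlow} give $q_k(y-x)\succeq\e^{-h_k|x|^p}$. In the second they give $q_{k+1}(y)\succeq\e^{-(1+h_k)|x|^p}\succeq\e^{-h_k|x|^p}\rho_{k+1}(x)$. In either case,
\[
\rho_{k+1}(x)1_{N_x}(y)\preceq\e^{h_kR_k^p}\big[\rho_{k+1}(x)q_k(y-x)+q_{k+1}(y)\big].
\]
The integral of the bracket over $|x|\le R_k$ is $\preceq q_{k+1}(y)$. Together with \eqref{tube}, this proves \eqref{stepk}.
\end{proof}

For the lower bounds we add sparse spikes to the lower envelope. Let $r_1=2$ and $r_{j+1}=\exp(\kappa(r_j+1)^p+r_j)$. Fix a nonzero continuous $\chi:\R^d\to[0,1]$ supported in the unit ball. Let $m$ and $\mu$ be the probability measures with densities proportional to
\begin{equation}\label{spikes}
\e^{-\kappa|x|^p}\qquad\text{and}\qquad\e^{-\kappa|x|^p}+\sum_{j\ge1}\e^{-r_j^p}\chi\big(r_j^p(x-r_je_1)\big),
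\end{equation}
respectively. The spikes have disjoint supports, so both measures belong to $\cP(p,\kappa)$ by \eqref{shift}.

\begin{lemma}\label{lower}
Let $0\le k<n$ with $h_k>0$. If $p<1$, assume also that $k=n-1$. Put $\ell=n-k$, and let $\lambda$ be either $\mu^{*n}$ or $m^{*k}*\mu^{*\ell}$. Then there are $C$ and $t_j\to\infty$ such that $\beta_\lambda(t_j)\ge t_j^{-\ell/h_k}(\log t_j)^{-C}$.
\end{lemma}

\begin{proof}
Take $j$ large, $r=r_j$ and $L=r^p$. Equality holds in \eqref{hk}, so there is $\theta\in(0,1]$ with
\[
\kappa\theta^p=\tau_{k+1}(1+h_k),\qquad\kappa(1-\theta)^p=\tau_kh_k.
\]
Put $v=\ell-1+\theta\in(0,\ell]$ and consider the slab
\[
\Sigma=\{x:vr-(n+2)\delta\le\langle x,e_1\rangle\le vr-(n+1)\delta\}.
\]
Choose $f\in C_b^1$ with values in $[0,1]$, equal to $0$ to the left of $\Sigma$ and to $1$ to the right, with $|\nabla f|\le2/\delta$. Then $\lambda(f=0)\ge1/2$ for large $j$. Also $f=1$ at the sum when $\ell$ summands lie in $B(re_1,\delta)$ and the others in $B(0,\delta)$. Hence
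\begin{equation}\label{varlow}
\Var_\lambda(f)\ge\lambda(f=0)\lambda(f=1)\succeq\e^{-\ell L}.
\end{equation}

We next estimate $\lambda(\Sigma)$. The spikes before the $j$-th are bounded by $r\e^{-\kappa|x|^p}$. Therefore both $m$ and $\mu$ are at most $C(rm+\zeta+\eta)$, where $\zeta$ is the $j$-th spike, of mass at most $C\e^{-L}$, and $\eta$ is the sum of the later ones. For large $j$ the mass of $\eta$ is at most $\e^{-(\ell+h_k)L}$, so the terms of the convolution which contain $\eta$ contribute $\preceq\e^{-(\ell+h_k)L}$. Moreover $\zeta^{*n}(\Sigma)=0$.

If $Y_1,\dots,Y_i$ are independent with law $m$, then $|\sum_lY_l|^p\le\tau_i\sum_l|Y_l|^p$, and $\kappa\sum_l|Y_l|^p$ has a standard Gamma distribution. Thus $m^{*i}(|x|\ge z)\preceq\e^{-\kappa z^p/\tau_i}$ for $0\le z\le nr$. By \eqref{shift}, for $0\le i<n$,
\[
\zeta^{*i}*m^{*(n-i)}(\Sigma)\preceq\e^{-L\Phi(i)},\qquad\Phi(i)=i+\frac{\kappa|v-i|^p}{\tau_{n-i}}.
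\]
If $\ell\le i<n$, then $|v-i|\ge1-\theta$ and $\tau_{n-i}\le\tau_k$, so $\Phi(i)\ge\ell+h_k$. If $i=\ell-b$ with $b\ge1$, then $v-i\ge b\theta$ and $\tau_{k+b}\le b^{p-1}\tau_{k+1}$. (For $p<1$ only $b=1$ occurs.) So in this case
\[
\Phi(i)\ge\ell-b+b(1+h_k)\ge\ell+h_k.
\]
Altogether $\cE_\lambda(f)\preceq\e^{-(\ell+h_k)L}$. Comparing with \eqref{varlow}, we get $\beta_\lambda(t_j)\succeq\e^{-\ell L}$ for $t_j=L^{-C}\e^{h_kL}$ with $C$ large. Since $\log t_j\sim h_kL$, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{exponent}(b)]
Apply Lemma \ref{lower} with a $k$ attaining the maximum in $\gamma_n$. For $p<1$ we may take $k=n-1$, by Remark \ref{values}(iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{threshold}]
In case (a), each factor satisfies a weak Poincar\'e inequality by Theorem \ref{exponent}(a) with $n=1$. Let $|S|=k$ and $j\notin S$. Restricting $k$ variables to $B(y/(k+1),1)$ gives
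\[
q_{S\cup\{j\}}(y)\ge c\exp\Big[-\kappa(k+1)\Big(\frac{|y|}{k+1}+k\Big)^p\Big].
\]
On the other hand, $\mu_j(B(y,R))\le C_R\e^{-(|y|-R)^p}$ for $|y|\ge R$. Since $\kappa(k+1)^{1-p}<1$, hypothesis $(\mathbf H_k)$ holds and Theorem \ref{main} applies.

In case (b) we have $h_k>0$. The measure $m$ is log-concave and so satisfies a Poincar\'e inequality \cite{B}, while $m^{*k}*\mu^{*(n-k)}$ does not, by Lemma \ref{lower}.
\end{proof}

\section{Examples}

The first example shows that the degree in Theorem \ref{main} is optimal for compact supports. The cases $k=1$ and $k=d$ correspond to Corollary \ref{compact}(a) and (c). We place a version of the classical ``rooms and passages'' construction on the moment curve. The notation $\asymp$ means that the ratio of the two sides stays between positive constants for large $t$.

\begin{example}\label{sharp}
Let $1\le k\le\min(d,n)$ and $\theta>0$. There is a compactly supported probability measure $\mu$ on $\R^d$, depending on $k,n,\theta$, such that $\mu^{*k}$ is absolutely continuous and
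\[
\beta_\mu(t)\asymp t^{-\theta},\qquad\beta_{\mu^{*n}}(t)\asymp t^{-(n-k+1)\theta}.
\]
\end{example}

\begin{proof}
Put $N=2^n$, $x_j=(3N^2)^{-j}$, $b_j=x_j^3$ and $t_j=b_j^{-1/\theta}$ for $j\ge0$. Let $\pi$ be the probability measure on $(0,2]$ whose density $\rho$ is proportional to
\[
\sum_{j\ge0}\frac{b_j}{x_j}1_{(x_j,2x_j]}+\sum_{j\ge1}\frac{b_jx_j}{t_j}1_{P_j},\qquad P_j=(2x_j,x_{j-1}].
\]
Summing geometric series, we find for $j\ge1$ that
\begin{equation}\label{rooms}
\pi(P_j)\le\frac{Cb_jx_j^2}{t_j},\qquad\pi((0,x_{j-1}])\le Cb_j,\qquad\int_{x_j}^2\frac{\vd u}{\rho(u)}\le\frac{Ct_j}{b_j},
\end{equation}
and that $\int u^{-2}\,\pi(\vd u)<\infty$.

By the Cauchy--Schwarz inequality, $(g(u)-g(2))^2\le C(t_j/b_j)\cE_\pi(g)$ for $x_j\le u\le2$. Hence
\[
\int_{x_J}^2(g-g(2))^2\,\vd\pi\le C\sum_{j\le J}t_j\,\cE_\pi(g)\le C't_J\cE_\pi(g).
\]
It follows that $\beta_\pi(C't_J)\le Cb_J$, and by monotonicity $\beta_\pi(t)=O(t^{-\theta})$.

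Let $\mu$ be the law of $(U,U^2,\dots,U^k,W)$, where $U\sim\pi$ and $W$ is independent and uniform on $[0,1]^{d-k}$. The curve is Lipschitz on $[0,2]$ and the law of $W$ satisfies a Poincar\'e inequality, so $\beta_\mu(t)=O(t^{-\theta})$ by \eqref{sub}. The first $k$ power sums of $k$ variables have a Jacobian proportional to the Vandermonde determinant. Thus $\mu^{*k}$ is absolutely continuous, and $(\mathbf H_k)$ holds for $n$ copies of $\mu$.

Let $Y$ be the sum of $n$ independent copies of this vector, with parameters $U_1,\dots,U_n$ ordered as $U_{(1)}\ge\cdots\ge U_{(n)}$. By Newton's identities there are polynomials $s_0=1,s_1,\dots,s_k$ on $\R^d$ such that $s_i(Y)=\sigma_i(U_1,\dots,U_n)$. This quantity lies between $U_{(1)}\cdots U_{(i)}$ and $N$ times that product. So $Q=s_k/s_{k-1}$ satisfies
\begin{equation}\label{Q}
U_{(k)}/N\le Q(Y)\le NU_{(k)}.
\end{equation}

Fix $j\ge1$. Choose $C^1$ functions $\psi,\varphi:\R\to[0,1]$ as follows. The function $\psi$ equals $0$ on $(-\infty,2Nx_j]$ and $1$ on $[3Nx_j,\infty)$, with $|\psi'|\le1/x_j$. The function $\varphi$ equals $0$ on $(-\infty,x_j^{k-1}/4]$ and $1$ on $[x_j^{k-1}/2,\infty)$. Let $f\in C_b^1$ be $\varphi(s_{k-1})\psi(Q)$, multiplied by a smooth cutoff equal to $1$ near the support of $\mu^{*n}$.

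If $U_{(k)}<2x_j$, then $\psi(Q)$ vanishes near $Y$. Otherwise $\varphi(s_{k-1})=1$ near $Y$. So almost surely $f=\psi(Q)$ near $Y$. By \eqref{Q}, $\nabla f(Y)\ne0$ forces $U_{(k)}\in P_j$, and then
\[
|\nabla f(Y)|\le\frac{|\nabla s_k-Q\nabla s_{k-1}|(Y)}{x_j\,s_{k-1}(Y)}\le\frac{C}{x_jU_{(1)}\cdots U_{(k-1)}}.
\]
Summing over the possible orderings and using \eqref{rooms}, we obtain
\[
\cE_{\mu^{*n}}(f)\le\frac C{x_j^2}\Big(\int u^{-2}\,\vd\pi\Big)^{k-1}\pi(P_j)\,\pi((0,x_{j-1}])^{n-k}\le\frac{C'b_j^{n-k+1}}{t_j}.
\]
On the other hand, $f(Y)=0$ when $n-k+1$ of the $U_i$ are at most $2x_j$, and $f(Y)=1$ when all $U_i>1$. Thus $\Var_{\mu^{*n}}(f)\ge cb_j^{n-k+1}$. It follows that $\beta_{\mu^{*n}}(c't_j)\ge c'b_j^{n-k+1}$, and by monotonicity $\beta_{\mu^{*n}}(t)\ge c''t^{-(n-k+1)\theta}$ for large $t$.

Theorem \ref{main} now gives both the upper bound for $\beta_{\mu^{*n}}$ and the lower bound for $\beta_\mu$.
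\end{proof}

\begin{example}
Let $\mu_1,\dots,\mu_n$ be the uniform measures on nonempty bounded connected open subsets of $\R^d$, with no regularity of the boundaries. Then $\beta_{\mu_1*\cdots*\mu_n}(43^nt)\le43^n\prod_i\beta_{\mu_i}(t)$ for large $t$.
\end{example}

\begin{proof}
Each set is exhausted by connected finite unions of open balls, and these satisfy Poincar\'e inequalities. So $\beta_{\mu_i}(t)\to0$, and Corollary \ref{compact}(a) applies.
\end{proof}

\begin{example}
Let $0<a<A$, and let $\mu_1,\dots,\mu_n$ have densities between positive multiples of $\e^{-A|x|^2}$ and $\e^{-a|x|^2}$. Let $P_t$ be the diffusion semigroup associated with $\cE_\lambda$, where $\lambda=\mu_1*\cdots*\mu_n$. Then
\[
\Var_\lambda(P_tf)\le C_\theta t^{-\theta}\Osc(f)^2\qquad\text{for every }0<\theta<\frac{na}{A-a}.
\]
No order $\theta>na/(A-a)$ is valid for all such factors. If $A<2a$, then \eqref{prod} also holds with $k=1$.
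\end{example}

\begin{proof}
After a dilation the factors belong to $\cP(2,A/a)$. Apply Theorems \ref{exponent} and \ref{threshold}(a), Remark \ref{values}(i), and the equivalence from \cite{RW} recalled after \eqref{wpi}.
\end{proof}

\end{document}
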